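# Minimax Linear Regulator Problems without Metzler or Sign Conditions

Claude

*Autonomous unpublished manuscript*

**Abstract.** Gurpegui, Jeeninga, Tegling and Rantzer solved the continuous-time minimax linear regulator problem under a Metzler condition on the dynamics and a sign condition on the cost. We solve it with neither. The controller uses causal policies and must keep the state nonnegative. The infinite-horizon cost is the supremum of the partial integrals, which gives the usual value whenever the sign condition holds.

The solution is described by the smallest closed convex set that contains the nonpositive orthant and is invariant under the Isaacs differential equation. The value is finite for every initial state exactly when this set is bounded above and compatible with the disturbance penalty, and it is then the support function of the set. A similar formula holds on finite horizons. A static feedback attains the infinite-horizon value if that value is finite and Lipschitz. If either hypothesis is dropped, no algebraic test for finiteness exists. For positive systems with a stabilization requirement and costs of any sign, a finite value is given by the greatest solution of the algebraic Isaacs equation.

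## 1 Introduction

### 1.1 Motivation

Optimal control of a positive system with linear cost and input bounds $|u|\le Ex$ often has a value function that is linear in the state. This was shown in discrete time in [2, 3] and for minimax problems in [4]; see [5] for compartmental models. The closest work to ours is that of Gurpegui, Jeeninga, Tegling and Rantzer [1]. They minimize the worst-case integral of $z$ for

$$
\begin{gathered}
\dot x=Ax+Bu+Fw+Hv,\qquad z=s^\top x+r^\top u-\gamma^\top w-\delta^\top v,\\
|u|\le Ex,\qquad |v|\le Gx,\qquad w\ge0,\qquad x(0)=x_0\ge 0,
\end{gathered}\tag{1}
$$

with $F\ge0$ and $\gamma\ge 0$, under the hypotheses

$$A-|B|E-|H|G\ \text{ is Metzler},\tag{M}$$

$$s\ge E^\top|r|-G^\top|\delta|.\tag{S}$$

Their solution uses the map

$$f(p)=s+A^\top p-E^\top|r+B^\top p|+G^\top|H^\top p-\delta|.$$

By [1, Theorem 3], the infinite-horizon value is finite for all $x_0$ if and only if $f(p)=0$ has a least nonnegative solution and this solution satisfies $F^\top p\le\gamma$. The value is then $p^\top x_0$.

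Both hypotheses exclude natural problems. Condition (M) requires that *no* admissible input can make a state negative. It therefore excludes a pump that can empty a tank and must then be switched off. Condition (S) excludes states in which the controller can secure a net income.

Later extensions to cones [6], semilinear dynamic programming [7] and risk-sensitive criteria [8] impose structure that keeps the value linear or affine. Indefinite linear costs on cones are studied in [9], without an opponent and again with linear certificates. When (M) or (S) fails, however, the value of (1) need not be linear. We show that it is still determined by the differential equation $\dot p=f(p)$, once a single trajectory is replaced by an invariant convex set.

The contributions are the following.

- **C1.** For arbitrary data with $E,G\ge0$, we obtain the value, an optimal causal policy and an exact finiteness criterion, on finite and infinite horizons (Theorems 1 and 4). The controller must keep $x\ge0$. The infinite-horizon cost is the supremum of the partial integrals; under (S), their upper and lower limits give the same value (Proposition 5).
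- **C2.** When the infinite-horizon value is finite, an explicit static feedback attains it if the value is Lipschitz, or if (M) holds and $x_0>0$ (Theorem 6).
- **C3.** We identify the weakening of (M) that is necessary and sufficient for the finite-horizon values to be linear. The same is done on the infinite horizon when $\delta=0$ and $s>E^\top|r|$ (Theorem 7). The main theorems of [1] follow as a special case.
- **C4.** Under (M) and $F\ge0$, we solve the problem over stabilizing policies for costs of any sign (Theorem 10). Stabilization is analyzed in [1] only under (S) and without the disturbance $v$.
- **C5.** We compute the least $L_1$-induced gain, and show that no algebraic finiteness criterion exists if either (M) or (S) is dropped (Section 4).

Convex duality is classical for problems with one player [10, 11]; see also the set iterations in [12]. For nonconvex Hamiltonians that do not depend on the state, it appears in Hopf's formula [13]. Here the Hamiltonian $x^\top f(p)$ depends on the state and is in general neither convex nor concave in $p$. Our construction of policies adapts extremal aiming [14] and its version based on quadratic inf-convolution [15]. The existence proof in Theorem 6 uses the method of minimizing movements [16]. The supremum over horizons and the role of the greatest solution follow Willems' treatment of available storage and indefinite quadratic costs [17, 18].

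### 1.2 Problem Setup

In (1), let $x\in\mathbb R^n$, $u\in\mathbb R^m$, $w\in\mathbb R^l$ and $v\in\mathbb R^c$. The only standing assumption is $E\ge0$, $G\ge0$. Write

$$u=\operatorname{diag}(a)Ex,\qquad v=\operatorname{diag}(b)Gx,$$

where the signals $a$ and $b$ are measurable with entries in $[-1,1]$. A *disturbance* is a pair $d=(b,w)$ with $w\ge0$ locally integrable. Each pair $(a,d)$ determines a unique trajectory in $\mathbb R^n$.

A *policy* $\mu$, which may depend on $x_0$, assigns to each $d$ a nonempty set $\mu(d)$ of signals $a$. It must be causal: if $d=d'$ almost everywhere on $[0,t]$, then each member of $\mu(d)$ agrees there with a member of $\mu(d')$. A *play* of $\mu$ is a pair $(a,d)$ with $a\in\mu(d)$. Every feedback law whose closed-loop solutions exist and can be continued defines a policy.

For a play, put

$$
J_T=\begin{cases}\int_0^T z\,dt&\text{if }x\ge0\text{ on }[0,T],\\ +\infty&\text{otherwise,}\end{cases}
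\qquad J_\infty=\sup_{0\le T<\infty}J_T .
$$

The value of the problem is

$$V_T(x_0)=\inf_\mu\ \sup_{\text{plays of }\mu}J_T,\qquad T\in[0,\infty].$$

Under (M) and $F\ge0$, the state constraint holds automatically.

Fix a play of $\mu$ with $J_h<\infty$. The plays of $\mu$ that agree with it on $[0,h]$, shifted in time by $h$, form a policy for the initial state $x(h)$. Hence

$$\sup_{\text{plays of }\mu}J_{h+t}\ \ge\ J_h+V_t(x(h)),\qquad t\in[0,\infty].\tag{2}$$

### 1.3 Notation and Preliminaries

Inequalities and absolute values are entrywise, $\|\cdot\|$ is the Euclidean norm, $e_i$ is a unit vector, and $\mathbf 1$ is the vector of ones. A matrix is Metzler if it has no negative entry off the diagonal. The sign function acts entrywise, with $\operatorname{sign}(0)=[-1,1]$.

Put

$$
\begin{aligned}
M(a,b)&=A+B\operatorname{diag}(a)E+H\operatorname{diag}(b)G,\\
g(a,b)&=s+E^\top\operatorname{diag}(a)r-G^\top\operatorname{diag}(b)\delta .
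\end{aligned}
$$

Let $L\ge1$ bound $\|M\|$, $\|g\|$ and $\|E^\top\mathbf 1\|$ for all $a,b$. Along any trajectory, and for any $p\in\mathbb R^n$,

$$z+p^\top\dot x=x^\top(g+M^\top p)+w^\top(F^\top p-\gamma).\tag{3}$$

Since $E,G\ge0$, we also have

$$
\begin{aligned}
g+M^\top p&\le f(p)&&\text{if }a\in-\operatorname{sign}(r+B^\top p),\\
g+M^\top p&\ge f(p)&&\text{if }b\in\operatorname{sign}(H^\top p-\delta).
\end{aligned}\tag{4}
$$

The map $f$ is globally Lipschitz. We denote the flow of $\dot p=f(p)$ by $S_t$. Condition (S) says that $f(0)\ge0$.

A *price set* is a nonempty closed convex set $Z\subseteq\mathbb R^n$ with $Z-\mathbb R^n_+\subseteq Z$. Its support function

$$\sigma_Z(x)=\sup_{p\in Z}p^\top x$$

equals $+\infty$ outside $\mathbb R^n_+$. It is finite on $\mathbb R^n_+$ exactly when $Z$ is bounded above. It equals $p^\top x$ on $\mathbb R^n_+$ exactly when $Z$ is the set ${\downarrow}p=\{q:q\le p\}$.

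## 2 The Minimax Linear Regulator Problem with Arbitrary Data

### 2.1 Finite Horizon

Let $(\mathcal P_t)_{t\ge0}$ be the smallest family of price sets such that

$$0\in\mathcal P_0,\qquad S_h\mathcal P_t\subseteq\mathcal P_{t+h}\quad(t,h\ge0).\tag{5}$$

It is the intersection of all such families, and $\mathcal P_0={\downarrow}0$. It does not depend on $F$ or $\gamma$.

**Theorem 1.** *Let $0<T<\infty$. The following are equivalent.*

*(i) $V_T(x_0)$ is finite for every $x_0\ge0$.*

*(ii) $\mathcal P_T$ is bounded above, and*

$$F^\top p\le\gamma\qquad\text{for all }p\in\mathcal P_t,\ 0\le t<T.\tag{6}$$

*More precisely, if (6) holds, then $V_T(x_0)=\sigma_{\mathcal P_T}(x_0)$ for every $x_0\ge0$, and an optimal policy exists. If (6) fails, then $V_T\equiv+\infty$.*

**Remark 1.** The theorem also describes the initial states from which the controller can maintain positivity. Under (6), they form the domain of $\sigma_{\mathcal P_T}$ when the cost data $s,r,\gamma,\delta$ are zero.

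The proof uses one lemma for each player.

**Lemma 2.** *Let $t\in[0,\infty]$ and $0<h<\infty$. Suppose that $p^\top x\le V_t(x)$ for all $x\ge0$. Then $(S_hp)^\top x\le V_{t+h}(x)$ for all $x\ge0$. Moreover, $V_{t+h}\equiv+\infty$ unless $F^\top p\le\gamma$.*

*Proof.* On $[0,h]$, put $\pi(\tau)=S_{h-\tau}p$ and choose a measurable $b(\tau)\in\operatorname{sign}(H^\top\pi(\tau)-\delta)$. Fix any $w$, any policy, and a play with this disturbance. If the state leaves $\mathbb R^n_+$ by time $h$, the cost is $+\infty$. Otherwise (3), (4) and $\dot\pi=-f(\pi)$ give

$$z+\frac{d}{d\tau}(\pi^\top x)\ge w^\top(F^\top\pi-\gamma).$$

Integrating, and using (2) together with $V_t(x(h))\ge p^\top x(h)$, we obtain

$$V_{t+h}(x_0)\ge(S_hp)^\top x_0+\int_0^h w^\top(F^\top\pi-\gamma)\,d\tau .$$

The choice $w=0$ proves the first claim. If an entry of $F^\top p-\gamma$ is positive, then the same entry of $F^\top\pi(\tau)-\gamma$ is positive for $\tau$ near $h$. The integral can then be made arbitrarily large. ∎

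The support function of a price set may be nonsmooth or infinite. In the next lemma it is smoothed with a parameter that grows exponentially in time. This growth absorbs the quadratic part of the smoothing error.

**Lemma 3.** *Let $I=[0,T]$ or $I=[0,\infty)$. Let $(Z_t)_{t\in I}$ be price sets with $S_hZ_t\subseteq Z_{t-h}$ for $0\le h\le t$. Suppose that $F^\top p\le\gamma$ for all $p\in Z_t$ and $t>0$. Then for each $x_0$ there is a policy all of whose plays satisfy*

$$\int_0^t z\,d\tau+\sigma_{Z_t}(x(t))\le\sigma_{Z_0}(x_0),\qquad t\in I.\tag{7}$$

*Proof.* **Smoothing.** Fix $0<\varepsilon\le1$ and put

$$\rho(t)=\varepsilon e^{(2L+2)t},\qquad \Phi(t,x)=\max_{p\in Z_t}\Big\{p^\top x-\tfrac12\rho(t)\|p\|^2\Big\},\qquad x\in\mathbb R^n .$$

The maximizer $p(t,x)$ is the projection of $x/\rho(t)$ onto $Z_t$. It equals $\nabla_x\Phi(t,x)$ and is $(1/\varepsilon)$-Lipschitz in $x$. The vector

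$$y=x-\rho(t)p(t,x)$$

is an outer normal to $Z_t$ at $p(t,x)$. Since $Z_t$ is a price set, $y\ge0$.

For $t\le t_1$ and $q\in Z_{t_1}$, the set $Z_t$ contains $S_{t_1-t}q$. Hence $p(t,x)$ is bounded on bounded sets. For $p=p(t,x)$ and $0\le h\le t$, the inclusion $S_hp\in Z_{t-h}$ gives

$$\Phi(t-h,x')\ge(S_hp)^\top x'-\tfrac12\rho(t-h)\|S_hp\|^2,\tag{8}$$

with equality when $h=0$ and $x'=x$. On bounded sets, therefore,

$$\Phi(t,x)-\Phi(t-h,x')\le C_\varepsilon\,(h+\|x-x'\|).\tag{9}$$

In particular $\Phi$, and hence $p$, is measurable in $t$.

**An approximate feedback.** On $I$, apply

$$a=-\operatorname{sat}\big((r+B^\top p(t,x))/\varepsilon\big),$$

where $\operatorname{sat}$ clips each entry to $[-1,1]$. Outside $I$, put $a=0$. The closed loop is locally Lipschitz in $x$ and has linear growth. It therefore has a unique solution for each $d$, and the resulting signal $a_\varepsilon(d)$ is causal in $d$. Each entry $\xi$ of $r+B^\top p$ satisfies $|\xi|-\xi\operatorname{sat}(\xi/\varepsilon)\le\varepsilon$, so

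$$g+M^\top p\le f(p)+\varepsilon E^\top\mathbf 1 .$$

Let $\phi(t)=\Phi(t,x(t))$. By (9), $\phi$ is locally the sum of an absolutely continuous function and a nonincreasing function. Thus it is differentiable almost everywhere, and $\phi(t)-\phi(0)\le\int_0^t\dot\phi$. Taking $x'=x(t-h)$ in (8) and differentiating at $h=0$ gives, almost everywhere,

$$\dot\phi\le p^\top\dot x-y^\top f(p)-(L+1)\rho\|p\|^2 .$$

Now use (3), $F^\top p\le\gamma$, $x=y+\rho p$ and $y\ge0$:

$$
\begin{aligned}
z+\dot\phi&\le y^\top\big(g+M^\top p-f(p)\big)+\rho\,p^\top(g+M^\top p)-(L+1)\rho\|p\|^2\\
&\le\varepsilon L\big(\|x\|+\rho\|p\|\big)+\rho\big(L\|p\|-\|p\|^2\big)\\
&\le\varepsilon L\|x\|+L^2\rho .
\end{aligned}
$$

For fixed $d$ and $t$, the state is bounded on $[0,t]$ independently of $\varepsilon$. Hence, for every fixed $q\in Z_t$,

$$\int_0^t z\,d\tau+q^\top x(t)\le\sigma_{Z_0}(x_0)+O(\varepsilon).\tag{10}$$

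**Passage to the limit.** The signals $a$ form a compact metrizable space in the weak\* topology. Fix a free ultrafilter on $\mathbb N$, and let $\mu(d)$ consist of the limit of $a_{1/k}(d)$ along it. The same ultrafilter is used for every $d$, so $\mu$ is causal.

For each fixed $d$, this limit is also the limit of a subsequence. By Fact A in the Appendix, (10) holds for $\mu$ with no error term. Taking the supremum over $q\in Z_t$ gives (7). ∎

*Proof of Theorem 1.* Define

$$\mathcal Q_t=\{p:\ p^\top x\le V_t(x)\text{ for all }x\ge0\}.$$

These sets are closed, convex and downward closed. Since $V_0=0$, Lemma 2 shows that they satisfy (5). Hence $\mathcal P_t\subseteq\mathcal Q_t$, and so $V_T\ge\sigma_{\mathcal P_T}$. If (6) fails at some $t<T$, then Lemma 2 with $h=T-t$ gives $V_T\equiv+\infty$.

Now suppose that (6) holds and $\sigma_{\mathcal P_T}(x_0)<\infty$. Apply Lemma 3 with $Z_t=\mathcal P_{T-t}$. By (7), $\sigma_{Z_t}(x(t))$ is finite, so $x(t)\ge0$ for all $t\le T$. Since $\sigma_{\mathcal P_0}\ge0$, inequality (7) at $t=T$ gives $J_T\le\sigma_{\mathcal P_T}(x_0)$. This proves the formula for $V_T$, and the equivalence follows from it. ∎

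### 2.2 Infinite Horizon

Let $\mathcal P$ be the smallest price set such that

$$0\in\mathcal P,\qquad S_h\mathcal P\subseteq\mathcal P\quad(h\ge0).\tag{11}$$

Equivalently, $\mathcal P$ is the smallest closed convex forward-invariant set containing $-\mathbb R^n_+$. The next theorem is our main result.

**Theorem 4.** *The following are equivalent.*

*(i) $V_\infty(x_0)$ is finite for every $x_0\ge0$.*

*(ii) $\mathcal P$ is bounded above, and*

$$F^\top p\le\gamma\qquad\text{for all }p\in\mathcal P.\tag{12}$$

*More precisely, if (12) holds, then*

$$V_\infty(x_0)=\sup_{p\in\mathcal P}p^\top x_0\qquad\text{for every }x_0\ge0,$$

*and an optimal policy exists. If (12) fails, then $V_\infty\equiv+\infty$.*

**Remark 2.** Any price set satisfying (11) and (12) contains $\mathcal P$ and so gives an upper bound on the value. Lower bounds come from the iteration

$$Z^0={\downarrow}0,\qquad Z^{k+1}=\operatorname{conv}\Big(\bigcup_{0\le h\le1}S_hZ^k\Big)-\mathbb R^n_+ .$$

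These sets increase and lie in $\mathcal P$. The closure of their union is an invariant price set, so it equals $\mathcal P$.

*Proof of Theorem 4.* Since $V_\infty\ge0$, the set

$$\mathcal Q=\{p:\ p^\top x\le V_\infty(x)\text{ for all }x\ge0\}$$

is a price set containing $0$. It is invariant by Lemma 2 with $t=\infty$. Hence $\mathcal P\subseteq\mathcal Q$ and $V_\infty\ge\sigma_{\mathcal P}$. The same lemma gives $V_\infty\equiv+\infty$ if (12) fails.

If (12) holds and $\sigma_{\mathcal P}(x_0)<\infty$, apply Lemma 3 with $Z_t=\mathcal P$. As before, (7) forces $x(t)\ge0$. Since $\sigma_{\mathcal P}\ge0$, it also gives $J_t\le\sigma_{\mathcal P}(x_0)$ for every $t$. ∎

We next compare $J_\infty$ with the other readings of the improper integral. Let $\overline V$ and $\underline V$ be the values for the costs $\limsup_{T\to\infty}J_T$ and $\liminf_{T\to\infty}J_T$.

**Proposition 5.** *Each of $\overline V$ and $\underline V$ equals $V_\infty$ if and only if it is nonnegative on $\mathbb R^n_+$. Under (S), all three values coincide. If $S_h0\ge0$ for some $h>0$, then $\overline V=V_\infty$.*

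*Proof.* Clearly $\underline V\le\overline V\le V_\infty$ and $V_\infty\ge0$. Suppose that $\underline V\ge0$. As in (2), the worst-case lower limit under a policy is at least $J_T+\underline V(x(T))\ge J_T$, for each of its plays with $J_T<\infty$. If $J_T=\infty$, the lower limit is also infinite. Thus $\underline V\ge V_\infty$. The same argument applies to $\overline V$.

Under (S), the disturbance $b\in-\operatorname{sign}(\delta)$, $w=0$ gives $z\ge f(0)^\top x\ge0$ as long as $x\ge0$. Hence $\underline V\ge0$.

If $S_h0\ge0$, repeat periodically the disturbance in Lemma 2 with $p=0$ and $w=0$. Each period contributes a nonnegative cost, so $\overline V\ge0$. ∎

In particular, Theorem 4 removes (M) from the result of [1] with no change in the cost functional.

## 3 Structure of the Optimal Solution

### 3.1 Static Feedback

Let $\mathcal P(x)$ be the set of maximizers of $p^\top x$ over $\mathcal P$, that is, the subdifferential of $\sigma_{\mathcal P}$ at $x$. Consider the law

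$$u\in-\operatorname{diag}\big(\operatorname{sign}(r+B^\top p)\big)Ex\qquad\text{for some }p\in\mathcal P(x).\tag{13}$$

This is the law of [1] with a state-dependent vector $p$. A closed-loop solution is a trajectory whose input satisfies (13) almost everywhere.

**Theorem 6.** *Assume that (i)–(ii) of Theorem 4 hold, together with one of the following:*

*(a) condition (M) holds, and $X=\{x:x>0\}$;*

*(b) $V_\infty$ is Lipschitz on $X=\mathbb R^n_+$.*

*Then, for every $x_0\in X$ and every disturbance, (13) has a closed-loop solution on $[0,\infty)$. Every such solution stays in $X$ and satisfies $J_\infty\le V_\infty(x_0)$. Thus (13) is optimal.*

*Proof.* Write $V=\sigma_{\mathcal P}$, which is locally Lipschitz on $X$ in both cases. Condition (12) implies $F\ge0$, because $\mathcal P\supseteq-\mathbb R^n_+$.

**Optimality.** Solutions stay in $\mathbb R^n_+$, since $\mathcal P(x)$ is empty elsewhere. In case (a) they also satisfy $x(t)\ge e^{-Lt}x_0>0$. For any absolutely continuous curve in $X$ and almost every $t$,

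$$\frac{d}{dt}V(x(t))=p^\top\dot x(t)\qquad\text{for all }p\in\mathcal P(x(t)).\tag{14}$$

Indeed, $V(x(\tau))-p^\top x(\tau)$ has a minimum at $\tau=t$.

For $p\in\mathcal P(x)$, invariance gives $x^\top S_hp\le x^\top p$, and hence $x^\top f(p)\le0$. Now (3), (4) and (12) show that $z+\frac d{dt}V(x)\le0$ along every closed-loop solution. Since $V\ge0$, the cost bound follows.

**A discrete scheme.** It suffices to construct a solution on $[0,1]$, since it can then be restarted. Let $h=1/N$ with $hL\le\frac12$. Let $b_j,w_j$ be the averages of $b,w$ over $[jh,(j+1)h]$, and define

$$\eta_j=Ax_j+H\operatorname{diag}(b_j)Gx_j+Fw_j,\qquad x_{j+1}=x_j+h(\eta_j+Bu_j),$$

where $u_j$ minimizes $h\,r^\top u+V\big(x_j+h(\eta_j+Bu)\big)$ over $|u|\le Ex_j$.

We check that this minimum is finite. Since $V(e_i)<\infty$, for each constant $b$ and $w=0$ some trajectory from $e_i$ remains nonnegative. It has the form

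$$x(t)=e_i+tM(\bar a_t,b)e_i+O(t^2),$$

where $\bar a_t$ is the average of $a$ over $[0,t]$. A limit point $a^i$ of $\bar a_t$ as $t\to0$ therefore satisfies

$$e_k^\top M(a^i,b)e_i\ge0\qquad(k\ne i).\tag{15}$$

With $b=b_j$, the input $u=\sum_i(x_j)_i\operatorname{diag}(a^i)Ee_i$ is admissible and gives a nonnegative next state.

The iterates are bounded uniformly in $N$. In case (a) they also satisfy $x_{j+1}\ge(1-hL)x_j$. In both cases, therefore, they remain in a fixed compact subset of $X$.

**Bounded multipliers.** We claim that there are $p_j\in\mathcal P(x_{j+1})$, bounded uniformly in $j$ and $N$, with

$$(r+B^\top p_j)^\top u_j=-|r+B^\top p_j|^\top Ex_j .\tag{16}$$

In case (a), this is the optimality condition at an interior point of the domain of $V$. The subgradients are bounded because $V$ is locally Lipschitz.

In case (b), let $U$ be a convex Lipschitz function on $\mathbb R^n$ that agrees with $V$ on $\mathbb R^n_+$. Fact B gives (16) with

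$$p_j=q_j-\nu_j,\qquad q_j\in\partial U(x_{j+1}),\qquad \nu_j\ge0,\qquad\nu_j^\top x_{j+1}=0 .$$

The vectors $q_j$ are bounded. Given $q_j$, all the requirements on $\nu_j$, including (16), are sign or zero constraints on entries of $\nu_j$ and of $r+B^\top(q_j-\nu_j)$. These linear systems have bounded right-hand sides and only finitely many possible coefficient matrices. By Fact C, the $\nu_j$ can be chosen uniformly bounded.

**Passage to the limit.** Sum the inequalities $V(x_{j+1})-V(x_j)\le p_j^\top(x_{j+1}-x_j)$ and use (16):

$$V(x_N)-V(x_0)+h\sum_j\big(r^\top u_j+|r+B^\top p_j|^\top Ex_j\big)\le h\sum_jp_j^\top\eta_j .\tag{17}$$

The averaged disturbances converge in $L^1$. Along a subsequence, the interpolated states converge uniformly to a curve $x$ in $X$, and the step functions $u_j,p_j$ converge weakly\* to $u,p$. The step functions $\eta_j$ then converge in $L^1$ to $\eta=Ax+H\operatorname{diag}(b)Gx+Fw$.

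It follows that $\dot x=\eta+Bu$ and $|u|\le Ex$. Moreover, $p(t)\in\mathcal P$ almost everywhere, because $\mathcal P$ is closed and convex. The identity $p_j^\top x_{j+1}=V(x_{j+1})$ passes to the limit, so $p(t)\in\mathcal P(x(t))$.

By weak lower semicontinuity, (17) passes to the corresponding integral inequality. Subtracting $V(x(1))-V(x_0)=\int_0^1p^\top(\eta+Bu)\,dt$, which follows from (14), leaves

$$\int_0^1\Big((r+B^\top p)^\top u+|r+B^\top p|^\top Ex\Big)dt\le0 .$$

The integrand is nonnegative, so it vanishes almost everywhere. This is (13). ∎

**Remark 3.** In case (b), the motion on the boundary may be a sliding motion. One can extend (13) outside $\mathbb R^n_+$ by $a\in-\operatorname{sign}(B^\top y)$, where $y=\min(x,0)$. This creates no solutions that leave the orthant. Indeed, whenever $x_i>0$, (15) gives $y^\top M(a,b)e_i\le y^\top M(a^i,b)e_i\le0$. Together with $F\ge0$, this yields $\frac d{dt}\|y\|^2\le2L\|y\|^2$.

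### 3.2 Linear Value Functions

Say that the Kamke condition holds *at the point* $p$ if

$$f_i(q)\le f_i(p)\qquad\text{whenever }q\le p\text{ and }q_i=p_i .\tag{K}$$

For $q\le p$, the triangle inequality gives $f(p)-f(q)\ge(A-|B|E-|H|G)^\top(p-q)$. Thus (M) implies (K) at every point. The next theorem shows that (K) is needed only along one trajectory, or at one point.

**Theorem 7.**

*(a) Let $0<T<\infty$. The sets $\mathcal P_t$ have the form ${\downarrow}p(t)$ for all $t\le T$ if and only if (K) holds at $S_t0$ for all $t\le T$. In that case $p(t)=S_t0$.*

*(b) If $\mathcal P={\downarrow}p$ with $p\ne0$, then $p\ge0$, $f(p)=0$, and (K) holds at $p$. Conversely, any $p$ with these three properties satisfies $\mathcal P\subseteq{\downarrow}p$. Equality holds if $S_t0\to p$, or if $\delta=0$ and $s>E^\top|r|$.*

We use a pointwise version of the comparison principle for cooperative systems [19].

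**Lemma 8.** *Let $p,q$ be $C^1$ curves with $\dot q\le f(q)$, $\dot p\ge f(p)$ and $q(0)\le p(0)$. If (K) holds at every $p(t)$, then $q(t)\le p(t)$.*

*In particular, under (M) the flow preserves order. The curve $S_tp$ is then nondecreasing if $f(p)\ge0$, and nonincreasing if $f(p)\le0$.*

*Proof.* Let $\zeta=\max(q-p,0)$. If $\zeta_i>0$, then $q-\zeta\le p$ with equality in entry $i$. Hence

$$\dot\zeta_i\le f_i(q)-f_i(p)\le f_i(q)-f_i(q-\zeta)\le C\|\zeta\| .$$

Grönwall's inequality applied to $\|\zeta\|^2$ gives $\zeta=0$. For the last claims, compare $S_hp$ with the constant curve $p$, and then apply $S_t$. ∎

*Proof of Theorem 7.* The sets do not depend on $F$ or $\gamma$, so take both to be zero. There is $h_0>0$ such that no trajectory from $\mathbf 1$ leaves $\mathbb R^n_+$ by time $h_0$. For $h\le h_0$ and any $p$, the control $a(\tau)\in-\operatorname{sign}(r+B^\top S_{h-\tau}p)$ then guarantees, by (3) and (4),

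$$J_h+p^\top x(h)\le\mathbf 1^\top S_hp .\tag{18}$$

(a) Suppose that (K) holds along the trajectory. By Lemma 8, the family equal to ${\downarrow}S_t0$ for $t\le T$ and to $\mathbb R^n$ for $t>T$ satisfies (5). Since $S_t0\in\mathcal P_t$, we get $\mathcal P_t={\downarrow}S_t0$ for $t\le T$.

Conversely, suppose that $\mathcal P_t={\downarrow}p(t)$ for $t\le T$, and let $h\le\min(h_0,T-t)$. Use the control in (18) with $p=p(t)$, followed by an optimal policy. This gives $\mathbf 1^\top p(t+h)\le\mathbf 1^\top S_hp(t)$. On the other hand, (5) gives $S_hp(t)\le p(t+h)$. Hence equality holds, and $p(t)=S_t0$.

If $q\le p(t)$ and $q_i=p_i(t)$, then (5) gives $S_hq\le S_hp(t)$. Differentiating entry $i$ at $h=0$ proves (K) for $t<T$. The case $t=T$ follows by continuity.

(b) If $\mathcal P={\downarrow}p$, then $p\ge0$ and $S_hp\le p$. The control in (18), followed by an optimal policy, gives

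$$\mathbf 1^\top p\le\max\{Ch,\ \mathbf 1^\top S_hp\},$$

where $Ch$ bounds $J_\tau$ for $\tau\le h$. If $p\ne0$, it follows that $S_hp=p$ for small $h$, so $f(p)=0$. Condition (K) follows as in (a).

Conversely, the three properties make ${\downarrow}p$ invariant, by Lemma 8. Thus $\mathcal P\subseteq{\downarrow}p$, and equality holds as soon as $p\in\mathcal P$. This is clear if $S_t0\to p$.

If $\delta=0$ and $s>E^\top|r|$, then each entry of $f(\theta p)$ is concave in $\theta\in[0,1]$. Hence $f(\theta p)\ge(1-\theta)f(0)>0$ for $\theta<1$. Take the largest $\theta\le1$ with $\theta p\in\mathcal P$. If $\theta<1$, then $S_h(\theta p)>\theta p$ for small $h>0$. Since $\mathcal P$ is invariant and downward closed, this contradicts maximality. ∎

**Corollary 9** ([1, Theorems 1 and 3]). *Assume (M), (S) and $F\ge0$.*

*For $0<T<\infty$, the value $V_T$ is finite exactly when $F^\top S_T0\le\gamma$, and then $V_T(x_0)=(S_T0)^\top x_0$.*

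*The value $V_\infty$ is finite on $\mathbb R^n_+$ exactly when $f$ has a least nonnegative zero $p$ and $F^\top p\le\gamma$. Then $V_\infty(x_0)=p^\top x_0$, and every constant $a\in-\operatorname{sign}(r+B^\top p)$ is optimal.*

*Proof.* The curve $S_t0$ is nondecreasing, so the first claim follows from Theorems 1 and 7(a). Every nonnegative zero of $f$ bounds this curve, and so does any upper bound of $\mathcal P$. If the curve is bounded, it converges to the least nonnegative zero $p$, and $\mathcal P={\downarrow}p$ by Theorem 7(b). Now apply Theorem 4. For the stated $a$, (3) and (4) give $J_T\le p^\top x_0-p^\top x(T)\le p^\top x_0$. ∎

### 3.3 Stabilizing Policies

In this subsection, assume (M) and $F\ge0$, and allow only $w\in L^1(0,\infty)$. Call a policy *stabilizing* for $x_0$ if $x\in L^1(0,\infty)$ in each of its plays. Then $\dot x\in L^1$, $x(t)\to0$, and $\int_0^\infty z\,dt$ converges absolutely.

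Let $V_{\rm st}(x_0)$ be the infimum, over stabilizing policies, of the worst-case value of this integral. It is $+\infty$ if no such policy exists. Put

$$f_0(q)=A^\top q-E^\top|B^\top q|+G^\top|H^\top q| .$$

**Theorem 10.** *Assume (M) and $F\ge0$, and let $s,r,\gamma,\delta$ be arbitrary. The following are equivalent.*

*(i) $V_{\rm st}(x_0)\in\mathbb R$ for every $x_0\ge0$.*

*(ii) There is $q>0$ with $f_0(q)<0$, and $f(p)=0$ has a greatest solution $p^+\in\mathbb R^n$, which satisfies $F^\top p^+\le\gamma$.*

*In this case $V_{\rm st}(x_0)=(p^+)^\top x_0$.*

*Proof.* **Necessity of $q$.** We have $f_0(q)=M^\top q$ for suitable $a,b$, and $M+LI\ge0$. For $\varepsilon>0$, the map $q\mapsto f_0(q)+Lq+\varepsilon\mathbf 1$ therefore sends the unit simplex into the open orthant. Brouwer's theorem, applied to the normalized map, gives $q_\varepsilon>0$ in the simplex and $\lambda_\varepsilon\in\mathbb R$ with

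$$f_0(q_\varepsilon)+\varepsilon\mathbf 1=\lambda_\varepsilon q_\varepsilon .$$

If there is no $q$ as in (ii), then every $\lambda_\varepsilon$ is positive. A limit point $\bar q$ of $q_\varepsilon$ as $\varepsilon\to0$ then satisfies $f_0(\bar q)\ge0$. The disturbance $b\in\operatorname{sign}(H^\top\bar q)$, $w=0$ makes $\bar q^\top x$ nondecreasing. No policy is then stabilizing for $x_0=\mathbf 1$, so (i) fails. We may therefore assume that $q$ exists.

**The greatest solution.** Let $\kappa=|s|+E^\top|r|+G^\top|\delta|$, so that $|g|\le\kappa$ and $f\le f_0+\kappa$. Scale $q$ so that $f_0(q)+2\kappa\le-\mathbf 1$. Then $f(\lambda q)<0$ for all $\lambda\ge1$, and $S_tq$ is nonincreasing.

Every zero $p$ of $f$ satisfies $p\le q$. Otherwise $\lambda=\max_ip_i/q_i>1$, and (K) gives $0=f_i(p)\le f_i(\lambda q)<0$ at a maximizing index. Hence $p\le S_tq$ for all $t$. It follows that $f$ has a zero exactly when $S_tq$ is bounded below, and then $p^+=\lim_{t\to\infty}S_tq$ is the greatest zero.

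**An upper bound.** For $\theta\ge0$, put $\pi_\theta(t)=S_{\max(\theta-t,0)}q$ and choose a measurable $a_\theta(t)\in-\operatorname{sign}(r+B^\top\pi_\theta(t))$. Let $\dot\xi=M(a_\theta,b)\xi$ with $\xi(0)\ge0$ and arbitrary $b$. By (4) and $f(q)\le0$,

$$g^\top\xi+\frac d{dt}(\pi_\theta^\top\xi)\le0 .$$

For $t>\theta$ we also have $M^\top q\le f(q)-g\le-\mathbf 1$. Consequently,

$$\int_0^\infty\|\xi\|\,dt\le C_\theta\|\xi(0)\|,\qquad\int_0^\infty g^\top\xi\,dt\le(S_\theta q)^\top\xi(0).\tag{19}$$

Nonnegative trajectories driven by the same $b$ can be added. Their inputs and costs add, and the bound $|u|\le Ex$ is preserved. Adding $\xi$, with $\xi(0)=x_0$, to the plays of a stabilizing policy for the initial state $0$ gives

$$V_{\rm st}(x_0)\le V_{\rm st}(0)+(S_\theta q)^\top x_0 .\tag{20}$$

**(i) ⟹ (ii).** By (20) with $x_0=\mathbf 1$, the nonincreasing curve $S_\theta q$ is bounded below. Hence $p^+$ exists. Against $b\in\operatorname{sign}(H^\top p^+-\delta)$, every stabilizing policy satisfies

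$$\int_0^\infty z\,dt\ge(p^+)^\top x_0+\int_0^\infty w^\top(F^\top p^+-\gamma)\,dt,\tag{21}$$

by (3), (4) and $x(t)\to0$. A finite value therefore requires $F^\top p^+\le\gamma$.

**(ii) ⟹ (i).** Inequality (21) with $w=0$ gives $V_{\rm st}(x_0)\ge(p^+)^\top x_0$. By (20) with $\theta\to\infty$, it remains to show that $V_{\rm st}(0)\le0$.

Given $\varepsilon>0$, choose $\theta_0,\theta_1,\dots$ with $F^\top S_{\theta_j}q\le\gamma+\varepsilon2^{-j}\mathbf 1$. Put $j(\tau)=\lfloor\int_0^\tau\mathbf 1^\top w\rfloor$. For each $\tau$, let $\xi_\tau$ solve

$$\dot\xi_\tau(t)=M\big(a_{\theta_{j(\tau)}}(t-\tau),b(t)\big)\xi_\tau(t),\qquad\xi_\tau(\tau)=Fw(\tau).$$

Apply the causal control

$$u(t)=\int_0^t\operatorname{diag}\big(a_{\theta_{j(\tau)}}(t-\tau)\big)E\,\xi_\tau(t)\,d\tau .$$

Then $x(t)=\int_0^t\xi_\tau(t)\,d\tau$ and $|u|\le Ex$. Since $w\in L^1$, only finitely many indices $j$ occur. By (19) and Fubini's theorem, the policy is stabilizing, and

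$$\int_0^\infty z\,dt\le\varepsilon\int_0^\infty2^{-j(\tau)}\,\mathbf 1^\top w(\tau)\,d\tau\le2\varepsilon .\qquad∎$$

## 4 The Least $L_1$-Induced Gain

We return to arbitrary data. Call $\gamma$ *achievable* if some policy for $x_0=0$ keeps the state nonnegative and ensures

$$\int_0^T(s^\top x+r^\top u-\delta^\top v)\,dt\le\int_0^T\gamma^\top w\,dt$$

for all plays and all $T$. Let $F_j$ denote the $j$th column of $F$.

**Corollary 11.** *The vector $\gamma$ is achievable if and only if $\gamma_j\ge\sigma_{\mathcal P}(F_j)$ for every $j$.*

*Proof.* These inequalities are (12). Apply Theorem 4 at $x_0=0$. ∎

The least gain can be a transcendental function of the data. This shows that the set $\mathcal P$ cannot in general be replaced by an algebraic equation.

**Proposition 12.** *The set of data for which $V_\infty$ is finite on $\mathbb R^n_+$ is not semialgebraic. This is already so for $n=2$ among the data satisfying (S), and also among the data satisfying (M).*

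*Proof.* Let $A=\operatorname{diag}(0,-1)$, and let $H,G,r,\delta$ vanish.

First take $B=e_2$, $E=e_1^\top$ and $s=e_2$, so that (S) holds. This describes a tank $x_2$ and a pump of capacity $x_1$. For $F=0$ and $\gamma=0$, pumping at full capacity until the tank is empty minimizes $x_2(t)$ at every time. Hence

$$\sigma_{\mathcal P}(x)=x_2-x_1\log(1+x_2/x_1)\qquad(x_1>0),$$

and $\sigma_{\mathcal P}(x)=x_2$ when $x_1=0$. With $F=(1,\varphi)^\top$ and $\varphi\ge1$, Theorem 4 shows that the value is finite exactly when $\gamma\ge\varphi-\log(1+\varphi)$.

Next take $B=0$ and $s=(-1,1)^\top$, so that (M) holds. Then

$$\sigma_{\mathcal P}(x)=\sup_{t\ge0}\big((1-e^{-t})x_2-tx_1\big).$$

With the same $F$, the value is finite exactly when $\gamma\ge\varphi-1-\log\varphi$. Neither region of the $(\varphi,\gamma)$-plane is semialgebraic. ∎

By the Tarski–Seidenberg theorem, quantified polynomial equations and inequalities in finitely many real variables define only semialgebraic sets. The criterion of [1, Theorem 3] is of this type. No criterion of this type characterizes finiteness of $V_\infty$ once either hypothesis is dropped.

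## 5 Examples

**Example 1 (a finite value that no linear feedback achieves).** Let

$$\dot x_1=x_2+w,\qquad\dot x_2=u+v+w,\qquad|u|\le2x_1,\qquad|v|\le x_1,\qquad z=x_2-\gamma w .$$

Condition (S) holds and (M) fails. Here $f(p)=(-|p_2|,\,1+p_1)^\top$, whose only zero is $-e_1$. In particular, the algebraic Isaacs equation has no nonnegative solution.

Put $y=p+e_1$ and $y^+=\max(y,0)$. Along the flow,

$$\tfrac12\tfrac d{dt}\|y^+\|^2=-y_1^+|y_2|+y_2^+y_1\le0 .$$

Thus $\{p:\|y^+\|\le1\}$ is an invariant price set containing $0$. It is the downward closure of the arc $S_t0=(\cos t-1,\ \sin t)^\top$, $0\le t\le\pi/2$, so it equals $\mathcal P$. By Theorem 4, the value is finite exactly when $\gamma\ge\sqrt2-1$, and then

$$V_\infty(x)=\sqrt{x_1^2+x_2^2}-x_1 .$$

By Proposition 5, this is also the value for the ordinary improper integral. Theorem 6(b) applies. The optimal law uses $u=-2x_1$ while $x_2>0$ and, when $w=0$, slides along $x_2=0$ afterwards.

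Every admissible static linear law has the form $u=kx_1$. For $x_0>0$ and $v=w=0$, it drives the state out of the orthant if $k<0$. If $k\ge0$, it keeps $x_2$ bounded away from zero. Its cost is infinite in both cases.

**Example 2 (convexity cannot be omitted).** Let there be no disturbances, and take

$$A=\begin{bmatrix}-1&1\\0&1\end{bmatrix},\qquad B=e_1,\qquad E=e_2^\top,\qquad s=\big(1,-\tfrac14\big)^\top,\qquad r=-\tfrac12 .$$

Condition (M) holds and (S) fails. We have

$$f(p)=\big(1-p_1,\ \ p_1+p_2-\tfrac14-|p_1-\tfrac12|\big)^\top .$$

The trajectory from $0$ has $p_1=1-e^{-t}$. Its second entry is $e^{-t}+\frac14e^t-\frac54$ for $t\le\log2$, and $-\frac14$ afterwards. By Theorems 1 and 7, $V_T(x)\to x_1-\frac14x_2$ as $T\to\infty$.

However, $\mathcal P$ contains $(\frac12,-\frac18)^\top$, the midpoint of $0$ and the limit of this trajectory. From this point, $p_1\ge\frac12$ and $\dot p_2=p_2+\frac14$, so $p_2\to+\infty$. Hence $V_\infty(x)=+\infty$ whenever $x_2>0$. The finite-horizon values are bounded, yet no single policy keeps the cost bounded over all horizons.

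## 6 Conclusions

The minimax linear regulator problem is solved, without the Metzler and sign conditions, by the smallest invariant price set of the Isaacs differential equation that contains the origin. The linear solution of [1] arises when this set has a greatest element. Under (M) and $F\ge0$, a stabilization requirement restores an algebraic solution for costs of any sign.

Two questions are not settled here. The first is to determine $\overline V$ and $\underline V$ when they take negative values, which requires (S) to fail. The second is whether static feedback attains $V_\infty$ outside the two cases of Theorem 6.

## Appendix

We record three standard facts used above.

**Fact A.** *Fix $x_0$ and $d$. If $a_k\to a$ weakly\*, then the corresponding trajectories converge uniformly on bounded intervals, and $\int_0^tz\,d\tau$ converges for each $t$.*

Indeed, the trajectories are uniformly bounded and equicontinuous on bounded intervals. Since $M$ is affine in $a$, every uniform limit point solves the integral equation for $a$, whose solution is unique. The costs converge because $g$ is also affine in $a$.

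**Fact B** ([20, Section 28]). *If a finite convex function on $\mathbb R^m$ attains its minimum subject to finitely many linear inequalities, then the Karush–Kuhn–Tucker conditions hold at every minimizer.*

**Fact C** (Hoffman [21]). *For each matrix $D$ there is a constant $C_D$ such that, whenever the system $D\nu\le\beta$ is solvable, it has a solution with $\|\nu\|\le C_D\|\beta\|$.*
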